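# Unification of Higher-Order Rational Terms with Atomic Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Pfenning proved that pattern unification on simply typed higher-order rational terms is decidable and has most general unifiers, and left its complexity open. We strengthen their theorem in two ways. For patterns, we compute a most general unifier in time $O(N\alpha(N))$, where $N$ is the size of the flattened problem and is at most quadratic in the input size. We then allow metavariables and recursion constants to take arbitrary lists of variables and constructors as arguments. Unifiability remains decidable at all orders and is EXPTIME-complete, and every problem solvable in infinite trees has a rational solution. A most general unifier in this larger syntax need not exist. Deciding whether one exists is also EXPTIME-complete, and one can be computed when it does.

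## 1 Introduction

Type reconstruction in the logical framework CoLF [Chen and Pfenning 2023a] must solve equations between cyclic $\lambda$-terms, which are equal when they unfold to the same infinite tree. Chen and Pfenning [2023b] solve such equations under the *pattern restriction* of Miller [1991]: every metavariable and recursion constant is applied to distinct bound variables. They prove that unifiability is then decidable and that most general unifiers exist.

Two questions remain. The first is cost. Let $\bar x$ list $k$ variables, let $\bar x'$ exchange the first two, and let $\bar x''$ rotate the list. Given

$$R=_d\lambda\bar x.\,c\,(R\,\bar x')\,(R\,\bar x''),\qquad R'=_d\lambda\bar x.\,c\,(R'\,\bar x)\,(R'\,\bar x),$$

their saturation rules derive from $R\,\bar x\doteq R'\,\bar x$ an equation for each of the $k!$ permutations.

The second question is whether arguments have to be distinct. CoLF allows repeated arguments to recursion constants. Specializing a definition removes such a repetition, but may pass it to a metavariable in the body. We then meet equations such as

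$$\lambda x.\,F\,x\,x\doteq\lambda x.\,\mathit{put}\;x\,(F\,x\,x).$$

Here $F\,x\,y$ may be any stream of $x$'s and $y$'s. There are uncountably many solutions, and a search by imitation and projection faces infinitely many choices.

In this paper we answer both questions. Call an argument *atomic* if it is a variable or a constructor. For simply typed problems of size $n$ and of any order, we prove the following.

1. **Patterns** (Theorems 3.3 and 3.4). Unifiability is decided, and a most general unifier of size $O(N)$ is computed, in time $O(N\alpha(N))$. Here $\alpha$ is the inverse Ackermann function and $N$ is the flattened size. If at most $w$ variables are in scope at any point, then $N=O(n(w+1))$. The time is therefore always $O(n^2\alpha(n))$.
2. **Atomic arguments** (Theorems 4.2 and 4.7). Unifiability is decidable in time $2^{O(n\log n)}$ and is EXPTIME-complete. If there is a solution in arbitrary infinite trees, a rational one is computed in the same time.
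3. **Most general unifiers** (Theorems 4.5 and 4.7). For atomic arguments, the same time suffices to decide whether there is a most general unifier, or a finite complete set of unifiers, in that syntax. A smallest complete set is computable whenever a finite one exists. Existence of a most general unifier is EXPTIME-complete.

Passing atomic arguments changes the heads in a tree but never its shape. We therefore first unify shapes, which is a first-order problem, and then determine the parameters of each class of unified shapes (Section 2). For patterns the parameters are found by a second first-order unification (Section 3). In general they are the states of an automaton that reads positions from right to left (Section 4). Like Chen and Pfenning, we impose no inductive or coinductive validity condition on solutions.

## 2 Rational Terms with Atomic Arguments

### 2.1 Problem Formulation

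All symbols have simple types. An *atom* is a variable or a constructor. An *unknown* is a metavariable ($F,G,H$) or a recursion constant ($R,R'$). With $h$ an atom, $\bar a$ a list of atoms and $X$ an unknown, the grammar is

$$T::=\lambda\bar x.\,h\,T_1\cdots T_m\ \mid\ \lambda\bar x.\,X\,\bar a,\qquad 
\Delta::=[\,]\ \mid\ \Delta,\,T\doteq T'\ \mid\ \Delta,\,R=_d\lambda\bar x.\,h\,T_1\cdots T_m .$$

Terms are well typed and $\eta$-long, except that arguments of unknowns are not expanded. Equations and definitions are closed, and each recursion constant has exactly one definition. We usually omit the outer abstractions of an equation. A context $\Delta$ is a *pattern context* if every list $\bar a$ consists of distinct variables.

A *tree* is a possibly infinite, well-typed, $\eta$-long Böhm tree without $\bot$, taken up to $\alpha$-conversion. A metavariable may occur as a head in a tree, where it is just another constant. A *position* is a word of argument indices, and $t(p)$ is the head of $t$ at position $p$. Bound heads are identified by their binders, as with de Bruijn indices. The *subtree* at $p$ is the tree of base type below the abstractions at $p$.

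A *renaming* is a type-preserving map $f$ from variables to atoms, extended by the identity to all other heads. It need not be injective. The tree $t[f]$, obtained by renaming free variables, has the same positions as $t$, and $t[f](p)=f(t(p))$.

Each unknown $X$ has a fixed list $\mathrm{Par}(X)$ of parameters, as prescribed by its type. A *value* for $X$ is a tree of base type with free variables in $\mathrm{Par}(X)$. We read an argument list $\bar a$ as the renaming that sends the $j$th parameter to $a_j$. If $X$ has value $t$, then $X\,\bar a$ denotes $t[\bar a]$.

A *valuation* $\theta$ assigns values to metavariables. By induction on depth, there are then unique values for the recursion constants that satisfy the definitions, so $\theta X$ makes sense for every unknown. The valuation is a *solution* if the two sides of each equation denote the same tree. Solutions need not be rational.

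### 2.2 Preprocessing

A context is *flat* if its equations have the form $X\,\bar a\doteq Y\,\bar b$ and its definitions have the form

$$R=_d\lambda\bar x.\ h_R\,(\lambda\bar z_1.\,R_1\,\bar a_{R,1})\cdots(\lambda\bar z_m.\,R_m\,\bar a_{R,m}).$$

Here $\bar x=\mathrm{Par}(R)$, and $R_i$ denotes the unknown, of either kind, in the $i$th argument.

Following Huet [1998] and Chen and Pfenning [2023b], we flatten a context by naming each offending subterm $h\,T_1\cdots T_m$ with a new recursion constant, applied to the variables in scope. This preserves the solutions and the pattern restriction. It produces $O(n)$ unknowns with $O(n)$ parameters each. Its running time and the size $N$ of the result are $O(n(w+1))$.

From now on, contexts are flat. Running times refer to a random access machine on which symbols and types are numbered and can be compared in constant time.

### 2.3 Unifiers

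A *substitution* $\sigma$ assigns closed terms of the above grammar to the metavariables of $\Delta$. It carries its own finite list of definitions. Evaluating these terms under a valuation $\rho$ of their metavariables gives a valuation $\sigma\rho$, called an *instance* of $\sigma$.

The *unfolding* of $\sigma$ is the instance in which each metavariable stands for its own $\eta$-expansion. We call $\sigma$ a *unifier* if its unfolding is a solution. For every unknown of $\Delta$, the value under $\sigma\rho$ arises from the value under the unfolding by replacing each subtree $H\,\bar a$ with $\rho H[\bar a]$. This is because the replacement commutes with renaming and with term formation.

A set of unifiers is *complete* if every solution is an instance of one of its members. A unifier is *most general* if it forms a complete set by itself. Chen and Pfenning quantify only over unifiers, and require $\rho$ to be given by a substitution. Lemma 4.6 shows that our results also hold under that definition.

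### 2.4 First-Order Unification of Shapes

Let $K$ be the set of constructors that occur as arguments of unknowns in $\Delta$. A head in a tree is *soft* if it is a free variable or belongs to $K$. The *shape* $|t|$ is obtained from $t$ by replacing each soft head with its type. A renaming whose values are variables or members of $K$ preserves shapes.

The *symbol* of a recursion constant $R$ is the type of $h_R$ if $h_R\in\mathrm{Par}(R)\cup K$, and is the constructor $h_R$ otherwise. Let $\sim$ be the least equivalence on unknowns such that

- $X\sim Y$ for each equation $X\,\bar a\doteq Y\,\bar b$;
- if $R\sim R'$ have the same symbol, then $R_i\sim R'_i$ for all $i$.

A *clash* is a pair $R\sim R'$ with different symbols.

The algorithm of Huet [1976] computes $\sim$ or finds a clash. It stores one definition with each union-find class that has one. On merging two such classes, it compares their symbols, queues the pairs of children, and discards one definition. This takes $O(N)$ union-find operations, and hence time $O(N\alpha(N))$ [Tarjan 1975].

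**Lemma 2.1 (Shapes).** *If $\theta$ is a solution and $X\sim Y$, then $|\theta X|=|\theta Y|$. In particular, a solvable context has no clash.*

*Proof.* Having values of the same shape is an equivalence. It holds for the unknowns of an equation, since argument lists preserve shapes. Suppose $|\theta R|=|\theta R'|$. The roots show that $R$ and $R'$ have the same symbol. The shape $|\theta R_i|=|\theta R_i[\bar a_{R,i}]|$ is obtained from the $i$th argument of $|\theta R|$ by removing $\lambda\bar z_i$ and replacing those variables with their types. Hence $|\theta R_i|=|\theta R_i'|$. The claim follows from the minimality of $\sim$. ∎

Assume from now on that there is no clash, and let *class* mean a class of $\sim$. A class is *rigid* if it contains a recursion constant, and *flexible* otherwise. A rigid class is *soft* if its symbol is a type.

The definitions in a rigid class $C$ have heads of one type, so we may assume that they use the same binder lists $\bar z_i$. For each argument index $i$ there is an *edge* $e=(C,i):C\to D$, where $D$ is the class of $R_i$ for any recursion constant $R\in C$. We write $Z_e$ for the set of variables in $\bar z_i$.

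Given a solution $\theta$, let $P_C$ be the set of positions of soft heads in $\theta X$, for $X\in C$. By Lemma 2.1 it does not depend on $X$. If $(C,i):C\to D$ and $ip\in P_C$, then $p\in P_D$.

### 2.5 Constructing Unifiers

Both algorithms produce the same kind of object. A *model* $M$ consists of

- a finite set $M_C$ of fresh typed variables for each class $C$;
- a renaming $\pi_X:M_C\to\mathrm{Par}(X)\cup K$ for each $X\in C$;
- a renaming $\nu_e:M_D\to M_C\cup Z_e$ for each edge $e:C\to D$;
- a head $h_C$ for each rigid class, which lies in $M_C$ if $C$ is soft and is the symbol of $C$ otherwise.

For every equation $X\,\bar a\doteq Y\,\bar b$, every recursion constant $R\in C$ and every edge $(C,i)$, we require

$$\text{(M1)}\ \ \bar a\circ\pi_X=\bar b\circ\pi_Y,\qquad
\text{(M2)}\ \ \pi_R\circ\nu_{(C,i)}=\bar a_{R,i}\circ\pi_{R_i},\qquad
\text{(M3)}\ \ \pi_R(h_C)=h_R .$$

A model defines a substitution $\sigma_M$. For each class $C$, take a new unknown $U_C$ with parameters $M_C$, listed in a fixed order. If $C$ is flexible, $U_C$ is a metavariable. If $C$ is rigid, with edges $(C,i):C\to D_i$, it is a recursion constant defined by

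$$U_C=_d\lambda M_C.\ h_C\,(\lambda\bar z_1.\,U_{D_1}\,\nu_{(C,1)})\cdots(\lambda\bar z_m.\,U_{D_m}\,\nu_{(C,m)}).\tag{1}$$

Renamings are used here as argument lists. Finally, $\sigma_M$ sends each metavariable $X\in C$ to $\lambda\,\mathrm{Par}(X).\,U_C\,\pi_X$.

**Lemma 2.2 (Soundness).** *Every instance of $\sigma_M$ is a solution. If $U_C$ has value $t_C$ in that instance, then each unknown $X\in C$ has value $t_C[\pi_X]$.*

*Proof.* Put $\theta X=t_C[\pi_X]$ for all unknowns $X\in C$. The equations hold by (M1). For a recursion constant $R\in C$, (M2) and (M3) give

$$\bigl(h_C\,(\lambda\bar z_i.\,t_{D_i}[\nu_{(C,i)}])_i\bigr)[\pi_R]
=h_R\,(\lambda\bar z_i.\,\theta R_i[\bar a_{R,i}])_i .\tag{2}$$

By (1), the left side is $\theta R$. So the trees $\theta R$ satisfy the definitions, and are the values of the recursion constants. ∎

**Lemma 2.3 (Instances).** *Let $\theta$ be a solution and $M$ a model. Suppose there are maps $g_C:P_C\to M_C$ such that*

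- *(G1) $\pi_X(g_C(p))=\theta X(p)$ for all $X\in C$ and $p\in P_C$;*
- *(G2) $g_C(\varepsilon)=h_C$ for every soft class $C$;*
- *(G3) $g_C(ip)=\nu_{(C,i)}(g_D(p))$ whenever $(C,i):C\to D$ and $ip\in P_C$.*

*Then $\theta$ is an instance of $\sigma_M$.*

*Proof.* Let $t_C$ be the common shape of the values in $C$, with $g_C(p)$ placed at each $p\in P_C$. By (G1), $\theta X=t_C[\pi_X]$.

Let $C$ be rigid and put $t'=h_C\,(\lambda\bar z_i.\,t_{D_i}[\nu_{(C,i)}])_i$. For a recursion constant $R\in C$, calculation (2) gives $t'[\pi_R]=\theta R$. Hence $t'$ and $t_C$ have the same shape. They agree on $P_C$ by (G2) and (G3), so $t'=t_C$.

Thus the trees $t_C$ satisfy (1). It follows that $\theta=\sigma_M\rho$, where $\rho U_C=t_C$ for flexible $C$. ∎

## 3 Pattern Unification

In this section $\Delta$ is a pattern context, so $K$ is empty.

### 3.1 The Algorithm

Instead of deriving equations between terms, we derive equations between single parameters. A *slot* is either a pair $(X,x)$ with $x\in\mathrm{Par}(X)$, or the special slot $0$. Informally, $(X,x)$ stands for the set of positions of $x$ in the value of $X$, and $0$ stands for the empty set.

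Write $\langle X\,\bar a,y\rangle$ for the slot of $X$ that receives the variable $y$ in $X\,\bar a$, or for $0$ if $y$ is not in $\bar a$. The *defined* slots are $0$ and the slots of recursion constants. They have successors

$$(R,x)\cdot i=\langle R_i\,\bar a_{R,i},\,x\rangle,\qquad 0\cdot i=0,$$

where $(R,x)\cdot i=0$ if there is no $i$th argument. A defined slot is *marked* if it has the form $(R,h_R)$.

The algorithm computes $\sim$ and fails on a clash. It then computes the least equivalence $\approx$ on slots that is closed under four rules.

| Rule | Premise | Conclusion |
|---|---|---|
| EQ | $X\,\bar a\doteq Y\,\bar b$ is an equation and $y$ is a variable | $\langle X\,\bar a,y\rangle\approx\langle Y\,\bar b,y\rangle$ |
| BIND | $R,R'\in C$ and $z\in Z_{(C,i)}$ | $\langle R_i\,\bar a_{R,i},z\rangle\approx\langle R'_i\,\bar a_{R',i},z\rangle$ |
| DOWN | $s\approx s'$, both defined | $s\cdot i\approx s'\cdot i$ |
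| PRUNE | $(X,x)\approx(X,x')$ and $x\ne x'$ | $(X,x)\approx0$ |

It fails if a marked slot is equivalent to an unmarked defined slot.

Consider an example of Chen and Pfenning, with metavariable $S$:

$$R=_d\lambda x.\,\mathit{get}\,(\lambda y.\,S\,y),\quad R'=_d\lambda x.\,\mathit{get}\,(\lambda y.\,S\,x),\quad R\,x\doteq S\,x,\quad R'\,x\doteq S\,x .$$

There is one class. EQ identifies its three slots, and BIND identifies the slot of $S$ with $0$. The construction below returns $S=\lambda x.\,U$ with $U=_d\mathit{get}\,(\lambda y.\,U)$.

### 3.2 Saturated Slots

Call an equivalence class of $\approx$ a *block*. A block, and each slot in it, is *live* if the block does not contain $0$.

**Lemma 3.1.** *The slots of a live block have the same type and belong to the unknowns of a single class $C$. The block contains exactly one slot of each $X\in C$.*

*Proof.* Consider the pairs $s\approx s'$ such that either $s\approx0$, or $s$ and $s'$ have the same type and belong to unknowns of the same class. These pairs form an equivalence. It contains the conclusions of EQ, BIND and PRUNE. It is also closed under DOWN. Indeed, if $s\approx 0$, then $s\cdot i\approx0$. Otherwise, either one of the two successors is $0$, or they have the same type and belong to unknowns $R_i\sim R_i'$. This proves the first claim.

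By PRUNE, a live block has at most one slot of each unknown. For existence, write $X\bowtie Y$ if $X\sim Y$ and the slots of $X$ meet the same live blocks as those of $Y$. This is an equivalence, and by EQ it relates the unknowns of every equation.

Suppose $R\bowtie R'$, and take a live slot $s=\langle R_i\,\bar a_{R,i},y\rangle$. If $y$ is in $\bar z_i$, BIND makes $s$ equivalent to a slot of $R_i'$. Otherwise $s=(R,y)\cdot i$. Then $(R,y)$ is live by DOWN, so it is equivalent to some $(R',y')$. Hence $s\approx(R',y')\cdot i$, which is not $0$ and so is a slot of $R'_i$. By symmetry $R_i\bowtie R_i'$. Therefore $\bowtie$ contains $\sim$. ∎

Suppose the algorithm does not fail. Let $M_C$ be the set of live blocks over $C$, and let $\pi_X(u)$ be the parameter $x$ with $(X,x)\in u$. Each $\pi_X$ is injective.

In every rigid class $C$, choose a recursion constant $R$. If $C$ is soft, let $h_C$ be the block of $(R,h_R)$. For $e=(C,i):C\to D$ and $u\in M_D$, put $y=\bar a_{R,i}(\pi_{R_i}(u))$. Let $\nu_e(u)$ be $y$ if $y\in Z_e$, and the block of $(R,y)$ otherwise. The algorithm returns $\sigma_M$.

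**Lemma 3.2.** *These data form a model, and $\sigma_M$ satisfies the pattern restriction.*

*Proof.* For (M1), let $y=\bar a(\pi_X(u))$. By EQ, $\langle Y\,\bar b,y\rangle\in u$, so $\bar b(\pi_Y(u))=y$.

For (M2), let $y$ be as in the definition of $\nu_e(u)$, and let $R'\in C$ be any recursion constant. If $y\in Z_e$, BIND gives $\langle R_i'\,\bar a_{R',i},y\rangle\in u$, as required. Otherwise $(R,y)\cdot i\in u$, so $(R,y)$ is live by DOWN. Put $y'=\pi_{R'}(\nu_e(u))$. By DOWN again, $(R',y')\cdot i\in u$. This says that $y'=\bar a_{R',i}(\pi_{R_i'}(u))$.

For (M3), only soft classes need attention. Since the algorithm has not failed, every defined slot in $h_C$ is marked. So $h_C$ is live, and its slot at $R'$ is $(R',h_{R'})$.

Finally, the right side of (M2) is injective, so each $\nu_e$ is injective. ∎

### 3.3 Correctness of the Algorithm

**Theorem 3.3 (Correctness of Unifiers).** *If the algorithm fails on a pattern context, the context has no solution. Otherwise $\sigma_M$ is a most general unifier.*

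*Proof.* If the algorithm succeeds, $\sigma_M$ is a unifier by Lemmas 2.2 and 3.2. Now let $\theta$ be any solution. We show that the algorithm succeeds and that $\theta$ is an instance of $\sigma_M$.

There is no clash, by Lemma 2.1. Put $L(X,x)=\{p\mid\theta X(p)=x\}$ and $L(0)=\emptyset$. Since arguments are distinct, $L\langle X\,\bar a,y\rangle$ is the set of positions of $y$ in $\theta X[\bar a]$. We check rule by rule that $s\approx s'$ implies $L(s)=L(s')$.

- EQ compares the positions of $y$ in two equal trees.
- BIND compares the positions of a bound variable in two trees of equal shape.
- DOWN is sound because $L(s\cdot i)=\{p\mid ip\in L(s)\}$.
- PRUNE is sound because $L(X,x)$ and $L(X,x')$ are disjoint.

A defined slot $s$ is marked exactly when $\varepsilon\in L(s)$. Hence the algorithm succeeds.

For $p\in P_C$, pick $X\in C$ and let $g_C(p)$ be the block of $(X,\theta X(p))$. Every slot $s$ in this block has $p\in L(s)$. So the block is live, and (G1) holds for every member of $C$. By (G1), (M2) and (M3), the two sides of (G2) have the same image under $\pi_R$, and so do the two sides of (G3). Since $\pi_R$ is injective on $M_C\cup Z_{(C,i)}$, both conditions hold. Lemma 2.3 completes the proof. ∎

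**Theorem 3.4 (Complexity).** *On a flat pattern context of size $N$, the algorithm can be run in time $O(N\alpha(N))$, and its output has size $O(N)$.*

*Proof.* There are $O(N)$ slots. EQ has $O(N)$ nontrivial instances. For BIND it suffices to compare each recursion constant with one representative of its class, which gives one pair per binder. We put all these pairs in a queue and merge them with union-find.

For each defined slot $s$, list the pairs $(i,s\cdot i)$ with $s\cdot i\neq0$ in increasing order of $i$. One pass over the definitions builds these lists, and their total length is $O(N)$.

A current block that contains defined slots stores their mark and one list. We maintain the following invariant, modulo the queued pairs: for every defined slot $s$ in the block, $s\cdot i$ is equivalent to the stored entry for $i$, or to $0$ if there is no such entry.

When two blocks with lists are merged, we compare their marks and scan both lists. For an index in both, we queue the two entries as a pair and keep one of them. For an index in just one, we queue its entry paired with $0$ and drop it. This preserves the invariant and discards at least half of the entries scanned. All scans together therefore cost $O(N)$ and queue $O(N)$ pairs.

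Once the queue is empty, we find all applications of PRUNE in one pass over the slots, stamping each block with the current unknown. We queue their conclusions and continue merging. The block of $0$ has an empty list, so every later merge joins some block to that of $0$. No further application of PRUNE is therefore needed.

The definition of $U_C$ is no larger than that of the chosen $R\in C$. The term assigned to a metavariable is linear in its number of parameters. Both are read off with one find operation per slot or argument. In total there are $O(N)$ union-find operations and $O(N)$ other steps. ∎

## 4 Unification with Atomic Arguments

We now drop the pattern restriction. One occurrence of $x$ in the value of $F\,x\,x$ may come from either parameter of $F$, so parameters can no longer be matched one to one. We consider instead all the ways in which the members of a class can fill one position.

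### 4.1 The Algorithm

A *column* over a class $C$ is a family $\ell=(\ell_X)_{X\in C}$ of atoms $\ell_X\in\mathrm{Par}(X)\cup K$, all of one type, such that $\bar a(\ell_X)=\bar b(\ell_Y)$ for every equation $X\,\bar a\doteq Y\,\bar b$ in $C$. If $C$ is soft, a *head column* is a column with $\ell_R=h_R$ for every recursion constant $R\in C$.

Let $e=(C,i):C\to D$ be an edge and $\ell$ a column over $D$. For each recursion constant $R\in C$, put $v_R=\bar a_{R,i}(\ell_{R_i})$. A *lift* of $\ell$ along $e$ is either

- a variable $z\in Z_e$ with $v_R=z$ for all these $R$, or
- a column $\ell'$ over $C$ with $\ell'_R=v_R$ for all these $R$.

The algorithm has three steps.

1. Compute $\sim$, failing on a clash, and list all columns.
2. While some column has no remaining lift along some edge into its class, delete it. Lifts in $Z_e$ always remain. The columns left at the end *survive*.
3. Succeed if every soft class has a surviving head column, and fail otherwise.

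On success, let $M_C$ be the set of surviving columns over $C$, regarded as variables, and put $\pi_X(\ell)=\ell_X$. Choose a remaining lift $\nu_e(\ell)$ for each edge and column, and a surviving head column $h_C$ for each soft class. Conditions (M1)–(M3) restate the definitions of column, lift and head column. So this is a model, and the algorithm returns $\sigma_M$.

### 4.2 Examples

The equation $F\,x\,x\doteq G\,x\,x$ has one flexible class, no edges and four columns. The algorithm returns

$$F=\lambda x.\lambda y.\,U\,x\,x\,y\,y,\qquad G=\lambda x.\lambda y.\,U\,x\,y\,x\,y .$$

This unifier is most general, by Theorem 4.5 below. The equation $F\,x\,x\doteq x$ has two head columns, which give the two projections.

The stream equation of the introduction flattens to

$$F\,x\,x\doteq R\,x,\qquad R=_d\lambda x.\,\mathit{put}\,(R'\,x)\,(F\,x\,x),\qquad R'=_d\lambda x.\,x .$$

Its classes are $C=\{F,R\}$ and $D=\{R'\}$, with edges $C\to D$ and $C\to C$. There is one column over $D$, and it is a head column. There are two columns over $C$, one for each parameter of $F$. Each of the three columns has both columns over $C$ as lifts, so all survive. Successive choices of lifts select the successive elements of the stream $F\,x\,y$.

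### 4.3 Correctness of the Algorithm

For a solution $\theta$ and $p\in P_C$, put $\ell_C(p)=(\theta X(p))_{X\in C}$.

**Lemma 4.1.** *Each $\ell_D(p)$ with $p\in P_D$ is a surviving column. Let $e=(C,i):C\to D$. If $ip\in P_C$, then $\ell_C(ip)$ is a lift of $\ell_D(p)$ along $e$. Otherwise all values in $C$ have the same head $z\in Z_e$ at $ip$, and $z$ is a lift.*

*Proof.* The entries have one type by Lemma 2.1. Reading the equations at position $p$ shows that they form a column.

For a recursion constant $R\in C$, the head of $\theta R$ at $ip$ is $v_R=\bar a_{R,i}(\theta R_i(p))$. It lies in $\mathrm{Par}(R)\cup K\cup Z_e$. All values in $C$ have the same shape, which gives the two cases.

Thus each of these columns has, along every edge into its class, a lift that is a variable or another such column. None of them can be the first to be deleted. ∎

**Theorem 4.2 (Decidability).** *For a context of size $n$ with atomic arguments, the following are equivalent: it has a solution; the algorithm succeeds; it has a unifier. The algorithm runs in time $2^{O(n\log n)}$, including the construction of the unifier.*

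*Proof.* If $\theta$ is a solution, there is no clash. For each soft class $C$, the column $\ell_C(\varepsilon)$ is a head column, and it survives by Lemma 4.1. So the algorithm succeeds. If it succeeds, $\sigma_M$ is a unifier by Lemma 2.2. The unfolding of a unifier is a solution.

There are $O(n)$ unknowns, each with $O(n)$ possible entries, and hence $2^{O(n\log n)}$ columns. The algorithm takes time polynomial in $n$ and this bound. ∎

### 4.4 Most General Unifiers

The algorithm makes one choice of lifts. To describe all solutions, we record every possible choice.

A *thread* over a surviving column $\ell$ is a possibly infinite labelled tree with root $\ell$ and one child for each edge $e$ into the class of $\ell$. This $e$-child is either a lift of $\ell$ that lies in $Z_e$, or a thread over a surviving lift of $\ell$ along $e$. A thread is *regular* if it has finitely many distinct subthreads. A *head thread* is a thread over a head column. The *relevant* threads are the head threads and all threads over columns of flexible classes.

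Take a finite set of threads closed under subthreads, and choose in it a head thread $h_C$ for each soft class. Let $\pi_X(\gamma)$ be the $X$-entry of the root of $\gamma$, and let $\nu_e(\gamma)$ be its $e$-child. This is a model, which we call a *thread model*.

Every solution $\theta$ determines threads $g^\theta_D(p)$ for $p\in P_D$. The root is $\ell_D(p)$. The $(C,i)$-child is $g^\theta_C(ip)$ if $ip\in P_C$, and otherwise it is the variable given by Lemma 4.1.

Form a directed graph on the surviving columns, with an arc from each column to each surviving column that lifts it. Call a column *branching* if it has two remaining lifts along the same edge.

**Lemma 4.3 (Counting Threads).** *Let $\ell$ be a surviving column.*

1. *There is a regular thread over $\ell$. It is the only thread over $\ell$ exactly when no branching column is reachable from $\ell$.*
2. *If the paths from $\ell$ to branching columns have bounded length, there are finitely many threads over $\ell$, and all are regular. Otherwise there are infinitely many regular threads over $\ell$.*

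*Proof.* Fix a default lift for every surviving column and edge. A thread that uses only default lifts below some depth is regular.

A path of length $d$ to a branching column yields two such threads that first differ at depth $d+1$. If $d$ is unbounded, these threads cannot form a finite set. If $d$ is bounded, all choices below some depth are forced, and there are finitely many choices above it. If no branching column is reachable, every choice is forced. ∎

**Lemma 4.4.** *Let $\sigma$ be a unifier whose metavariables have at most $k$ arguments. Let $M$ be a thread model such that the unfolding of $\sigma_M$ is an instance of $\sigma$. Then the heads $h_C$ are determined by $\sigma$, and $|M_C|\le k+|K|$ for every flexible class $C$.*

*Proof.* Let $\theta=\sigma\rho$ be the unfolding of $\sigma_M$, and let $t_C$ be the value of $U_C$ in that unfolding. The soft heads of $t_C$ are threads in $M_C$. By Lemma 2.2 and (1), the family $t_C(p)$, for $p\in P_C$, satisfies the recursion defining $g_C^\theta(p)$. Hence the two families are equal. In particular, $h_C=g_C^\theta(\varepsilon)$ for soft $C$. For flexible $C$, the $j$th element of $M_C$ is $g^\theta_C(j)$.

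A *place* of $C$ is a pair $(X,q)$ such that following the edges indexed by $q$ from the class of $X$ leads to $C$. The labels of $g_C^\theta(p)$ are read off from the heads $\theta X(qp)$ at the places of $C$, in a way that depends neither on $\theta$ nor on $p$.

Let $\theta_0$ be the unfolding of $\sigma$, and let $(X,q)$ be a place of $C$. By Lemma 2.1 and induction on $q$, the subtree of $\theta_0X$ at $q$ has the shape that $\theta_0$ gives to $C$. The proper prefixes of $q$ lead to rigid classes, so their heads are not metavariables. Recall that instantiation changes only subtrees headed by metavariables.

If $C$ is soft, the head at $q$ is not a metavariable either. So $\theta X(q)=\theta_0X(q)$ at every place, and $h_C=g_C^{\theta_0}(\varepsilon)$. This depends only on $\sigma$.

If $C$ is flexible, $\theta X(q)$ is the metavariable $U_C$. So the subtree of $\theta_0X$ at $q$ has the form $H\,\bar a^{X,q}$. The metavariable $H$ is the same at all places, because it is part of the shape. Therefore

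$$\theta X(qp)=\bar a^{X,q}(\rho H(p)).$$

It follows that $g_C^\theta(p)$ depends only on $\rho H(p)$. For $p\in P_C$, this head is a parameter of $H$ or a member of $K$. So there are at most $k+|K|$ such threads. ∎

**Theorem 4.5 (Complete Sets).** *A solvable context with atomic arguments has a finite complete set of unifiers exactly when it has finitely many relevant threads. In that case a smallest complete set is computable. Its size is $\prod_C k_C$, where $C$ ranges over the soft classes and $k_C$ is the number of head threads of $C$.*

*Existence of a finite complete set, and existence of a most general unifier, are decidable in time $2^{O(n\log n)}$.*

*Proof.* **(Part 1)** Suppose there are finitely many relevant threads. By Lemma 4.3 and its proof, they are regular and can be listed. Let $M$ be the finite set of all their subthreads. Each of the $\prod_C k_C$ choices of head threads makes $M$ a thread model.

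Let $\theta$ be a solution. We show by induction on $p$ that $g^\theta_C(p)\in M$. If $C$ is flexible or $p$ is empty, this thread is relevant. Otherwise $p=ip'$, and the thread is a child of $g_D^\theta(p')$, where $(C,i):C\to D$. Choose $h_C=g^\theta_C(\varepsilon)$ for each soft class. Conditions (G1)–(G3) hold by construction, so $\theta$ is an instance of the corresponding unifier.

These unifiers therefore form a complete set. By Lemma 4.4, no two of their unfoldings are instances of one unifier, so no complete set is smaller.

**(Part 2)** Suppose there are infinitely many relevant threads. By Lemma 4.3, some head column, or some column of a flexible class, carries infinitely many regular threads. Any finite set of regular threads extends to a thread model: add regular head threads and close under subthreads.

We thus obtain thread models with infinitely many different heads $h_C$, or with arbitrarily large $M_C$ for a flexible class $C$. By Lemma 4.4, no finite set of unifiers covers their unfoldings.

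**(Part 3)** Paths from $\ell$ to branching columns have unbounded length exactly when one of them passes through a cycle. By Lemma 4.3, both finiteness and the conditions $k_C=1$ are therefore reachability questions on a graph of size $2^{O(n\log n)}$. ∎

It remains to compare our definition of generality with that of Chen and Pfenning.

**Lemma 4.6.** *Theorems 3.3 and 4.5 remain true if completeness is required only for unfoldings of unifiers, and the mediating valuation $\rho$ must be the unfolding of a substitution.*

*Proof.* The negative claims were proved using only unfoldings of unifiers. For the positive claims, let $\theta$ be such an unfolding. We must show that the trees $t_C$ of Lemma 2.3 are unfoldings of terms.

A tree with finitely many free variables is an unfolding exactly when its metavariables have only atoms as arguments and it has finitely many subtrees up to permutation of variables (cf. Huet [1998]). In one direction, every subtree is a renaming of the value of a subterm or lies in the $\eta$-expansion of an atom. In the other, take one recursion constant for each representative subtree with an atomic head, and apply it to the free variables of that subtree.

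For patterns, $t_C$ is an injective renaming of $\theta X$, so the claim follows. If $\theta$ comes from a pattern substitution, this construction also gives a pattern substitution.

For a thread model, the subtree of $\theta X$ at a place $(X,q)$ of $C$ is a renaming $t_C[f]$, and it is itself an unfolding. So the metavariables of $t_C$ have atomic arguments. Finitely many of these renamings $f$ separate the finitely many threads that occur in $t_C$. The subtree of $t_C$ at $p$ is therefore determined by the tuple of subtrees of these trees $t_C[f]$ at $p$.

Each component of this tuple has finitely many forms up to permutation, with boundedly many free variables. Hence there are finitely many tuples up to a common permutation of the variables bound above $p$. So $t_C$ is an unfolding. ∎

### 4.5 The Lower Bound

**Theorem 4.7 (Hardness).** *For contexts with atomic arguments, unifiability and existence of a most general unifier are both EXPTIME-complete. Hardness holds for second-order contexts with one constructor and no recursion constants, in which each metavariable is applied to at most three variables.*

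*Proof.* The upper bounds are Theorems 4.2 and 4.5.

Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space [Chandra et al. 1981]. We may assume that every computation path halts and that every nonhalting configuration has two successors. For a given input, encode configurations as vectors of $k$ bits, with $k$ polynomial. Arrange that the zero vector is accepting and that the initial vector is nonzero.

In polynomial time we can build a circuit $\varphi(\bar u,\bar u^1,\bar u^2)$ of AND and NOT gates that holds in exactly these cases:

- $\bar u$ is accepting, and $\bar u^1=\bar u^2=\bar u$;
- $\bar u$ is universal, and $\bar u^1,\bar u^2$ are its two successors;
- $\bar u$ is existential, and $\bar u^1=\bar u^2$ is one of its successors.

The machine accepts exactly when there is a labelling $\beta:\{1,2\}^*\to\{0,1\}^k$ such that $\beta(\varepsilon)$ is the initial vector and $\varphi(\beta(p),\beta(1p),\beta(2p))$ holds for all $p$.

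Treat NOT gates as negated literals. Let $\mathrm{one}(l_1,l_2,l_3)$ say that exactly one of three literals is true. Replace each gate $v=l\wedge l'$ by

$$\mathrm{one}(\neg l,v_1,v),\qquad\mathrm{one}(\neg l',v_2,v),\qquad\mathrm{one}(v_1,v_2,v_3),$$

with $v_1,v_2,v_3$ fresh. For each of the four values of $(l,l')$, these constraints have exactly one solution, and it has $v=l\wedge l'$.

Take a base type $o$ and a constructor $f:o\to o\to o\to o$. The equation

$$S\,x\doteq f\,(S\,x)\,(S\,x)\,x$$

fixes the value of the metavariable $S$. Its leaves are at the positions $p3$ with $p\in\{1,2\}^*$.

For each Boolean variable $v$, take a metavariable $V_v$ with the equation $V_v\,x\,x\doteq S\,x$. Then $V_v\,x\,y$ is the same tree with $x$ or $y$ at each leaf. We say that $v$ is true at $p$ if the leaf $p3$ holds $y$. Write $V_{\neg v}\,x\,y$ for $V_v\,y\,x$.

For each constraint $\mathrm{one}(l_1,l_2,l_3)$, take a fresh metavariable $G$ and the equations

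$$G\,y\,x\,x\doteq V_{l_1}\,x\,y,\qquad G\,x\,y\,x\doteq V_{l_2}\,x\,y,\qquad G\,x\,x\,y\doteq V_{l_3}\,x\,y .$$

The value of $G$ must have one of its three parameters at each leaf. The $j$th parameter fits at $p3$ exactly when $l_j$ alone is true at $p$. So these equations impose the constraint at every $p$, and they determine $G$.

For the output literal $l$ of the circuit, add $V_l\,x\,y\doteq S\,y$. Finally, for each $j\le k$, add

$$V_{u_j}\,x\,y\doteq f\,(V_{u_j^1}\,x\,y)\,(V_{u_j^2}\,x\,y)\;b_j ,$$

where $b_j$ is $y$ if the $j$th initial bit is $1$, and $x$ otherwise. This fixes $u_j$ at $\varepsilon$ and equates $u_j^i$ at $p$ with $u_j$ at $ip$. Solutions now correspond bijectively to the labellings $\beta$. By Theorem 4.2, the context has a unifier exactly when the machine accepts.

For the second problem, replace each $b_j$ that is $y$ by $B\,x\,y$, and add the equation $B\,x\,x\doteq x$. If $B$ is the first projection, the labelling starts at the zero vector and there is exactly one solution. If $B$ is the second projection, we recover the previous context.

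No solution contains a metavariable, so each unifier has just one instance. By Theorem 4.2, a most general unifier therefore exists exactly when the solution is unique, that is, when the machine rejects. Since EXPTIME is closed under complement, this proves hardness. ∎

## 5 Related Work

The closest work is that of Chen and Pfenning [2023b], which builds on Miller's patterns [1991] and Huet's regular Böhm trees [1998]. We use their problem formulation and flattening. We know of no earlier polynomial bound for their problem, and no earlier decision procedure for rational terms with repeated arguments to metavariables.

For finite patterns, Qian [1996] gives a linear-time algorithm, which we do not improve. Grabmayer and Rochel [2014] decide unfolding equality of $\lambda$-terms with letrec, without metavariables, in time $O(n^2\alpha(n))$. Our union-find procedures adapt Huet's [1976] first-order algorithm. Describing a variable by the positions where it occurs is a known device, used for example by Maziarz et al. [2021].

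Several extensions of patterns are known for finite terms. Functions-as-constructors unification [Libal and Miller 2016] and unification of deterministic patterns [Niederhauser and Middeldorp 2026] allow compound arguments but exclude repeated ones. Prehofer [1994] and Vukmirović et al. [2021] obtain finitary fragments by imposing linearity conditions. Solving flexible-flexible pattern equations by pullbacks and equalizers appears in Vezzosi and Abel [2014]. Columns are the corresponding limits for renamings that need not be injective.

Section 4 is indebted to work on language equations with one-sided concatenation. Baader and Narendran [2001] solve such equations with tree automata. Baader and Okhotin [2013] use looping tree automata to decide their solvability and count their solutions, and they prove these problems EXPTIME-complete. In that vocabulary, columns are states, threads are runs, deletion is the emptiness test, and Lemma 4.3 counts runs. What we add is the reduction for unknown shapes with binders of all types, the use of states as parameters of recursive definitions, and the criterion for most general unifiers.

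## 6 Conclusion

Higher-order rational patterns can be unified in time almost linear in their flattened size. Distinctness of arguments is not needed for decidability. With arbitrary atomic arguments, both unifiability and existence of a most general unifier are EXPTIME-complete, and a most general unifier is computable whenever one exists. We leave open whether, for patterns, the quadratic cost of flattening deeply nested binders can be avoided.
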